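# Sharp calibration bounds for conformal maps with data-dependent guards

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal map that is thinned, capped or refitted after inspecting its calibration sample no longer emits exact ranks. The existing certificate charges such a map for the worst of its $n+1$ leave-one-out reconstructions. We work instead with one number, the rank defect $d$ of the monotone map actually used. When the calibration sample is exchangeable with $m$ future values, ties allowed, we determine the exact worst-case marginal calibration error for every law of $d$. With one future value the answer strictly improves the leave-one-out certificate, although no universal multiple of $\mathbb E d$ bounds the error. For iid or infinitely exchangeable input the error is at most $\frac{e}{e-1}\mathbb E d$. On a finite exchangeable stream processed online, the summed errors are at most $1.881\ldots$ times the summed mean defects. Neither constant can be lowered uniformly in the sample size.

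## 1 Introduction

A forecaster who wants a density from conformal ranks has to edit them. Knots are dropped, slopes are capped, and further models are fitted downstream. The amount of editing is decided after the sample has been seen, so the edits can be correlated with the accidents of that sample. This paper measures how much damage that correlation can do.

Our source is the recent paper that places conformal prediction in a grammar of distributional transforms, a companion to Cotton (2026). Its *gaussianize* operator interpolates between retained order statistics, and a slope guard may move or delete them. Write $N=n+1$, let $M$ be the multiset of $N$ exchangeable values, and let $U$ be the probability-scale output at the held-out value. Proposition 8 of the source, its most general certificate, reads

$$
\sup_u|\Pr\{U\le u\mid M\}-u|\le \Delta^*+\frac{\rho^*+1}{N}+\beta^*. \tag{1}
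$$

Here $\Delta^*$ is the widest retained cell and $\rho^*$ the largest rank displacement over all $N$ choices of held-out slot. The term $\beta^*\ge0$ is a charge for ties. The construction must treat the calibration values symmetrically.

A single bad slot can make (1) vacuous. The source treats the width and displacement of the map actually used as diagnostics, because the same data selected both them and the map. We show that their distribution controls calibration, and we find the exact cost of the selection.

There are three results. Each allows ties, randomization and dependence on the order of the past.

First, the worst error compatible with a given law of the realized defect is the value of a coupling problem for one explicit walk (Theorem 2). Under the hypotheses of (1) the problem has a closed form. It removes the tie charge and the extra $1/N$, and it replaces the worst slot by a trimmed maximum (Corollary 3).

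Second, if the input extends to an infinite exchangeable sequence, the error is at most $e/(e-1)\approx1.582$ times the mean defect (Theorem 5).

Third, an online forecaster needs no infinite extension. On an exchangeable stream of any finite length, the same inequality holds for sums over time with a constant $c_*=1.881\ldots$ (Theorem 6). A guard can therefore declare a total budget in advance and spend it whenever it chooses.

Both constants are optimal, already for deterministic guards that only delete knots, with interpolation left free as in the source's propositions.

## 2 The defect of a map

A *guard* is any measurable rule that turns $Y_1,\dots,Y_n$ and an independent random seed into a nondecreasing map $G:\mathbb R\to[0,1]$. For gaussianize, $G$ is the forward map followed by the Gaussian distribution function. The output and its calibration error are

$$
U=G(Y_{n+1}),\qquad \varepsilon=\sup_{0<u<1}|\Pr\{U\le u\}-u|.
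$$

Let $y_{(1)}\le\dots\le y_{(n)}$ be the sorted calibration values, with $y_{(i)}=-\infty$ for $i\le0$ and $y_{(i)}=+\infty$ for $i\ge N$. The *defect* of $G$, in ranks and in probability, is

$$
K=1+\Big\lceil\max_{1\le i\le n}|NG(y_{(i)})-i|\Big\rceil,\qquad d=K/N,
$$

where an empty maximum is zero. Thus $K\in\{1,\dots,N\}$, and an interpolant through every point $(y_{(i)},i/N)$ has $K=1$. Computing $K$ takes one pass and does not involve the test value. Monotonicity gives, for $j=1,\dots,N$,

$$
j-K\le NG(y)\le j-1+K\qquad\text{whenever } y_{(j-1)}\le y\le y_{(j)}. \tag{2}
$$

Our calibration bounds use only (2). They remain valid if a guard reports any larger integer, up to $N$, in place of $K$. The source's quantities supply one such report.

**Lemma 1 (Width and displacement bound the defect).** *Let $0=r_0<r_1<\dots<r_{J+1}=N$ be integers with largest gap $N\Delta$. Suppose that for $1\le j\le J$ there are knots $\tilde y_j$ with $G(\tilde y_j)=r_j/N$ and $y_{(r_j-\rho)}\le\tilde y_j\le y_{(r_j+\rho)}$. Then $d\le\Delta+\rho/N$, with or without ties.*

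*Proof.* Fix $i$. If $i+\rho>N$, then $NG(y_{(i)})-i<\rho$. Otherwise take the least $r_j\ge i+\rho$, so that $r_j\le i+\rho+N\Delta-1$. Either $r_j=N$, or $y_{(i)}\le y_{(r_j-\rho)}\le\tilde y_j$. In both cases $NG(y_{(i)})\le r_j$. Hence $NG(y_{(i)})-i\le\rho+N\Delta-1$. The lower bound is symmetric, and $\rho+N\Delta$ is an integer. ∎

The definition also covers composition. If a nondecreasing map $\phi:[0,1]\to[0,1]$ is fitted on the past and applied after $G$, then $\phi\circ G$ is again produced by a guard. Its rank defect is at most

$$
K+\big\lceil N\sup\nolimits_u|\phi(u)-u|\big\rceil.
$$

The results below therefore carry a certificate through fitted downstream operators, provided the stream entering $G$ satisfies the stated exchangeability hypothesis.

## 3 What a guard can exploit

Call the input *$m$-extendible* if $Y_1,\dots,Y_{n+1}$ begin an exchangeable sequence $Y_1,\dots,Y_{n+m}$. The case $m=1$ is the hypothesis of (1). The case $m=\infty$ includes iid input.

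A guard does harm by merging cells that happen to hold too much future mass. The following walk records those masses. Draw $n+m$ independent uniforms on $(0,1)$, and let the first $n$ divide the interval into $N$ cells. Put

$$
S_k=N\times(\text{fraction of the other $m$ points in the first $k$ cells}),\qquad 0\le k\le N.
$$

For $m=\infty$ the fraction is the total length of those cells. For finite $m$ all interleavings of the two samples are equally likely, and for $m=\infty$ the lengths are Dirichlet$(1,\dots,1)$. In both cases the increments of $S$ are nonnegative and exchangeable with mean one, and $S_N=N$.

For a law $\pi$ on $\{1,\dots,N\}$, define

$$
V(\pi)=\sup\mathbb E S_K,
$$

where the supremum is over all couplings of $S$ with a variable $K$ of law $\pi$. The index $K$ may see the whole walk.

**Theorem 2 (The exact worst case).** *Fix $n\ge0$, $1\le m\le\infty$ and $\pi$. Over all $m$-extendible inputs and all guards whose rank defect has law $\pi$,*

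$$
\sup\varepsilon=V(\pi)/N.
$$

*The supremum is approached by continuous, strictly increasing maps with undisplaced retained knots and $\Delta=d$.*

*Proof. Upper bound.* Break ties with independent uniform labels. For each future index $i$, let $R_i$ be one plus the number of calibration values ranked below $Y_i$. Then $y_{(R_i-1)}\le Y_i\le y_{(R_i)}$.

Every finite set of labelled observations is ranked uniformly, so the joint law of the $R_i$ is the same as for iid uniform data. Their frequencies, or almost sure limiting frequencies when $m=\infty$, define a copy of $S$. The map $G$ does not use the future values, and these are exchangeable given the calibration sample. So $\Pr\{U\le u\}$ is the expected fraction of future values with $G(Y_i)\le u$.

Let $a=\lfloor Nu\rfloor$. By (2), $G(Y_i)\le u$ forces $R_i\le a+K$. Let $S'$ sum the increments of $S$ cyclically upward from cell $a+1$. It has the law of $S$, and

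$$
N\Pr\{U\le u\}\le\mathbb E S_a+\mathbb E S'_K\le Nu+V(\pi).
$$

Similarly, $G(Y_i)>u$ forces $R_i\ge a+2-K$. Let $S''$ sum the increments cyclically downward from cell $a+1$. Then

$$
N\Pr\{U>u\}\le(N-a-1)+\mathbb E S''_K\le N(1-u)+V(\pi).
$$

The two displays give $\varepsilon\le V(\pi)/N$.

*Lower bound.* For finite $m$, let the input be a uniform permutation of the points $i/(n+m+1)$, $1\le i\le n+m$. For $m=\infty$, let it be iid uniform. In both cases the calibration multiset determines $S$. Given a coupling, the guard draws $K$ from its conditional law given $S$.

For this construction put $y_{(0)}=0$ and $y_{(N)}=1$. Take $0<\eta<1/N$, and also $\eta<1/(n+m+1)$ if $m$ is finite. Set

$$
y^*=(1-\eta)y_{(K)}+\eta y_{(K-1)}.
$$

Choose $G$ continuous and strictly increasing with

$$
G(y^*)=\eta,\qquad G(y_{(i)})=i/N\quad(K\le i\le n).
$$

This deletes the first $K-1$ knots and interpolates nearly flat across the merged cell. For $1\le i<K$ we have $0<NG(y_{(i)})<1$, so the rank defect is exactly $K$.

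For finite $m$, every future value in the first $K$ cells is at most $y^*$. For $m=\infty$, at most mass $\eta$ of those cells lies above $y^*$. Therefore

$$
\varepsilon\ge\Pr\{U\le\eta\}-\eta\ge\mathbb E S_K/N-2\eta. \qquad ∎
$$

When $K$ is a function of $S$, the extremal guard is deterministic and symmetric, so it belongs to the class covered by (1).

**Corollary 3 (A bad slot costs one rank).** *On exchangeable input every guard satisfies*

$$
\varepsilon\le\min_{k\in\{0,\dots,N\}}\Big\{\frac kN+\Pr\{K>k\}\Big\}. \tag{3}
$$

*For $m=1$ this is the exact worst case for every law of $K$. Under the hypotheses of (1), write $K_s,\Delta_s,\rho_s$ for the quantities obtained by holding out slot $s$. Then*

$$
\sup_u|\Pr\{U\le u\mid M\}-u|
\le\min_k\frac{k+\#\{s:K_s>k\}}N
\le\max_s\Big(\Delta_s+\frac{\rho_s}N\Big).
$$

*Proof.* The inequality $S_K\le S_k+N\mathbf 1\{K>k\}$ gives (3).

For $m=1$ we have $S_K=N\mathbf 1\{R\le K\}$, with $R$ uniform on $\{1,\dots,N\}$. Let $p$ be the minimum in (3), and let $F$ be the distribution function of $K$. For $W$ uniform on $(0,1)$, couple

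$$
R=\lceil NW\rceil,\qquad K=F^{-1}\big((W+1-p)\bmod1\big).
$$

If $W<p$, then $F(R-1)\le1-p+(R-1)/N<1-p+W$, and so $K\ge R$. Thus $V(\pi)\ge Np$.

Finally, the input remains exchangeable given $M$. Apply (3) conditionally, then take $k=\max_sK_s$ and use Lemma 1. ∎

The last bound is smaller than (1) by at least $1/N+\beta^*$. The gain from (3) can be a factor of order $N$. On iid uniform input, let the guard keep every knot unless the calibration sum has fractional part below $1/N$, in which case it deletes them all. Then (3) gives $\varepsilon\le2/N$. The leave-one-out sums are pairwise independent modulo one, so by Bonferroni's inequality $\Delta^*=1$ with probability at least $1/2$. The right side of (1) thus has mean at least $1/2$.

The corollary also confirms the source's caution when $m=1$. Let $r=\lfloor\sqrt N\rfloor$. Give $K$ mass $1/N$ at each of $2,\dots,r$, and put the rest at $1$. Then $\mathbb E d\le3/(2N)$, while the worst error is $r/N$. No universal multiple of the mean defect is a bound. The guard in this example can deduce the test value, which is the only value it has not seen.

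## 4 When the mean defect is enough

### 4.1 One forecast with many possible successors

For $c>1$ define

$$
\mu_{N,m}(c)=\mathbb E\max_{0\le j\le n}(S_j-cj).
$$

In any coupling, $\mathbb E(S_K-cK)\le\mathbb E\max_{1\le k\le N}(S_k-ck)$, with equality when $K$ is the least maximizer. Separating the first increment and applying Theorem 2 gives

$$
\sup\,(\varepsilon-c\,\mathbb E d)=\frac{1-c+\mu_{N,m}(c)}N. \tag{4}
$$

The supremum is over all $m$-extendible inputs and all guards. Deterministic symmetric deletion guards approach it.

Two functions describe $\mu_{N,m}$. Let $\theta_0\in(0,1)$ solve $\theta_0=1-e^{-c\theta_0}$, and put

$$
\mu(c)=\frac1{\theta_0}-1,\qquad\kappa(c)=\frac1{2(c-1)}.
$$

We have $c=-\log(1-\theta_0)/\theta_0=1+\theta_0/2+\theta_0^2/3+\cdots$. So $\mu$ decreases continuously from $\infty$ to $0$, and $\mu\sim\kappa$ as $c\downarrow1$. Appendix A proves the following estimates.

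**Lemma 4 (How far the walk rises).** *Let $h=N/m$, with $h=0$ if $m=\infty$, and fix $c>1$.*

*(a) For $\lambda>0$ and either sign,*

$$
\mathbb E\max_{0\le j\le n}\{\pm(S_j-j)-\lambda j\}\le\frac{1+h}{2\lambda}.
$$

*In particular, $\mu_{N,m}\le\kappa(1+h)$.*

*(b) $\mu_{N,m}\le\mu+(\kappa+\tfrac12)h$, and $\mu_{N,1}\le N/(2c)$.*

*(c) If $N\to\infty$ and $h\to0$, then $\liminf\mu_{N,m}\ge\mu$. If $m\to\infty$ and $h\to\infty$, then $\liminf\mu_{N,m}/h\ge\kappa$.*

**Theorem 5 (The mean defect certifies extendible input).** *Let the input be $m$-extendible, and put $v=1/N+1/m$. For every guard and every $\tau\in\{1/N,2/N,\dots,1\}$,*

$$
\varepsilon\le\mathbb E d+\sqrt{2v\,\mathbb E(d-\tau)_+}+\sqrt{2v\,\mathbb E(\tau-d)_+}. \tag{5}
$$

*In particular,*

$$
\varepsilon\le\mathbb E d+\sqrt{2v\,\mathbb E d}. \tag{6}
$$

*If $m=\infty$, then also*

$$
\varepsilon\le\frac e{e-1}\,\mathbb E d. \tag{7}
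$$

*Neither the factor $\sqrt2$ in (6) nor the constant in (7) can be lowered uniformly in $n$, even for iid uniform input and deterministic symmetric deletion guards.*

*Proof.* Let $k=N\tau$ and $\lambda,\lambda'>0$. In any coupling,

$$
\begin{aligned}
S_K-K\le{}&(S_k-k)+\lambda(K-k)_++\max_{0\le j\le N-k}\{S_{k+j}-S_k-j-\lambda j\}\\
&+\lambda'(k-K)_++\max_{0\le j<k}\{j-(S_k-S_{k-j})-\lambda'j\}.
\end{aligned}
$$

The first term has mean zero. By exchangeability and Lemma 4(a), the maxima have means at most $(1+h)/(2\lambda)$ and $(1+h)/(2\lambda')$. Optimize over $\lambda$ and $\lambda'$, divide by $N$, and use $v=(1+h)/N$. Theorem 2 gives (5), and $\tau=1/N$ gives (6).

At $c=e/(e-1)$ we have $\theta_0=1-1/e$, so $\mu(c)=c-1$. For $m=\infty$, Lemma 4(b) makes (4) nonpositive, which is (7). For smaller $c>1$ we have $1-c+\mu(c)>0$, and Lemma 4(c) makes (4) positive for large $N$.

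Finally, suppose $\varepsilon\le\mathbb E d+A\sqrt{\mathbb E d/N}$ held for all $n$ and all the extremal guards with $m=\infty$. Then (4) gives

$$
1-c+\mu_{N,\infty}(c)\le\sup_{x\ge0}\{A\sqrt x-(c-1)x\}=\frac{A^2}{4(c-1)}.
$$

Let $N\to\infty$ and then $c\downarrow1$. Lemma 4(c) and $\mu\sim\kappa$ give $A^2\ge2$. ∎

When the reported defect is constant, both square roots in (5) can be made zero, and we recover the source's fixed-budget Proposition 7.

As an example with a variable defect, take iid input, $N=4000$ and 39 equal-mass knots, so that $N\Delta=100$. Suppose the largest knot displacement averages two ranks. The report $K=\min(N,100+\rho)$ and the choice $\tau=100/N$ give $\varepsilon\le104/4000$, however the displacement depends on the sample.

### 4.2 A finite stream, processed online

Let $Y_1,\dots,Y_T$ be exchangeable. At time $t$ a guard builds $G_t$ from $Y_1,\dots,Y_{t-1}$ and its seed. Write $d_t$ for its defect, $\varepsilon_t$ for the calibration error of $G_t(Y_t)$, and $H_T=\sum_{t\le T}1/t$.

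The forecast at time $t$ has $N=t$ and $m=T+1-t$. The last forecast is therefore exposed to the counterexample of Section 3. The earlier forecasts leave enough margin to compensate.

Let $c_*>1$ be the solution of

$$
c-1=\mu(c)+\kappa(c).
$$

It is unique, because the left side increases and the right side decreases. At $c=1.88$ we have $\theta_0<0.762$, and the right side is larger. At $c=1.89$ we have $\theta_0>0.76$, and the left side is larger. So $1.88<c_*<1.89$, and numerically $c_*=1.881\ldots$

**Theorem 6 (The optimal online constant).** *For every $T$, every exchangeable $Y_1,\dots,Y_T$ and every sequence of guards, put $B=\mathbb E\sum_td_t$. Then*

$$
\sum_{t=1}^T\varepsilon_t\le\min\big\{c_*B,\ B+2\sqrt{BH_T}\big\}.
$$

*For each $c<c_*$, the inequality $\sum_t\varepsilon_t\le cB$ fails for all sufficiently large $T$, on some exchangeable input with deterministic symmetric deletion guards.*

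*Proof.* Write $m_t=T+1-t$. The second bound follows from (6) and Cauchy–Schwarz, since $\sum_t(1/t+1/m_t)=2H_T$.

For the first bound, summing (4) gives

$$
\sum_t\varepsilon_t-cB\le(1-c)H_T+\sum_t\frac{\mu_{t,m_t}(c)}t. \tag{8}
$$

Take $c=c_*$. By its definition, the right side equals $\sum_ta_t$, where

$$
a_t=\frac{\mu_{t,m_t}}t-\frac\mu t-\frac\kappa{m_t}.
$$

Since $\mu_{1,m}=0$, we have $a_1\le-\mu$, which settles $T=1$. For $T\ge2$, Lemma 4(b) gives $a_T\le1/(2c)-\kappa$. Hence

$$
a_1+a_T\le\frac1{2c}-(c-1)<-0.61.
$$

For the other terms, parts (b) and (a) of Lemma 4 give, respectively,

$$
a_t\le\frac1{2m_t},\qquad a_t\le\frac{\kappa-\mu}t.
$$

Here $\kappa-\mu=(c-1)^{-1}-(c-1)$ lies in $(0,0.26)$. Use the first estimate when $t<m_t$, the second when $t>m_t$, and their average when $t=m_t$. With $\ell=\lceil T/2\rceil$,

$$
\sum_{1<t<T}a_t\le\big(\tfrac12+\kappa-\mu\big)(H_{2\ell}-H_\ell)<0.76\log2<0.53.
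$$

Thus $\sum_ta_t<0$.

For sharpness it suffices to take $1<c<c_*$. The extremal input of Theorem 2 is a uniform permutation of the same $T$ points at every time. So one input approaches equality in all terms of (8) at once.

Fix a small $\eta>0$. By Lemma 4(c), there is $A>1$ such that

$$
\frac{\mu_{t,m_t}}t\ge
\begin{cases}
(\mu-\eta)/t,& t\ge A,\ m_t\ge At,\\
(\kappa-\eta)/m_t,& m_t\ge A,\ t\ge Am_t.
\end{cases}
$$

The two ranges are disjoint, and the terms outside them are nonnegative. The right side of (8) is therefore at least

$$
(1-c+\mu+\kappa-2\eta)\log T-O(1).
$$

Since $c<c_*$, the coefficient is positive for small $\eta$. ∎

The two terms defining $c_*$ come from the two ends of the stream. At the start there are few calibration values, and the cells have uneven mass. At the end there are few unseen values, and a guard may know where they lie.

### 4.3 Certificates available before the outcome

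A single observed defect does not determine its expectation. There are two ways to obtain a numerical guarantee without knowing that expectation.

The first is a total budget. If a guard ensures $\sum_td_t\le B_0$ on every path, then Theorem 6 holds with $B_0$ in place of $B$. The budget must reserve $1/t$ for step $t$, which is the defect of full interpolation. The remainder can be spent in response to the data.

The second is to choose the closest admissible map.

**Corollary 7 (The closest admissible map certifies itself).** *Fix a class $\mathcal G$ of nondecreasing maps, for instance those with a declared slope bound and knot count. Suppose the guard always selects a member of $\mathcal G$ with least defect. On exchangeable input, almost surely,*

$$
\sup_u|\Pr\{U\le u\mid M\}-u|\le d+1/N,
$$

*where $d$ is the defect realized on the calibration sample.*

*Proof.* Replacing one calibration value gives order statistics with $y_{(i-1)}\le y'_{(i)}\le y_{(i+1)}$. So the rank defect of each fixed $G$ changes by at most one, and so does its minimum over $\mathcal G$. Any two leave-one-out samples differ by one replacement. Hence $\max_sK_s\le K+1$, and (3) applies conditionally on $M$. ∎

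The same walk also governs ordinary split conformal prediction when its level is selected from the calibration scores.

**Corollary 8 (A level chosen after calibration).** *Let the scores be iid or infinitely exchangeable, and let $\hat\alpha\in[1/N,1]$ be any measurable function of the calibration scores. Then*

$$
\Pr\{Y_{n+1}>y_{(\lceil(1-\hat\alpha)N\rceil)}\}
\le\min\Big\{\frac e{e-1}\mathbb E\hat\alpha,\ \ \mathbb E\hat\alpha+\sqrt{2\,\mathbb E\hat\alpha/N}\Big\}.
$$

*The constant $e/(e-1)$ cannot be lowered uniformly in $n$.*

*Proof.* Put $K=\lfloor N\hat\alpha\rfloor\ge1$. A miss places the test value in one of the top $K$ cells. Its probability is at most $\mathbb E S_K/N$, with the walk read from the top, and equality holds for iid uniform scores. The proof of Theorem 5 bounds this quantity in every coupling. Taking $\hat\alpha=K/N$, with $K$ maximizing $S_k-ck$, gives sharpness as in that proof. ∎

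## 5 Neighbouring results

The closest earlier results are Propositions 7 and 8 of the source, which introduced the accounting by cell width and rank displacement. Tudor et al. (2026) also bound the calibration error of tail-corrected, quantile-matched and smoothed conformal distributions. Their smoothing stays within a prescribed tolerance of the conformal distribution. Here the size of the departure may itself be selected by the data.

| Hypothesis | Bound | Status |
|---|---|---|
| exchangeable, symmetric guard | $\Delta^*+(\rho^*+1)/N+\beta^*$ | source, Proposition 8 |
| exchangeable, any guard | $\min_k\{k/N+\Pr(K>k)\}$ | exact for each law of $K$ |
| infinitely exchangeable, any guard | $\frac e{e-1}\mathbb E d$ | optimal constant |
| finite exchangeable stream, summed errors | $c_*\sum_t\mathbb E d_t$ | optimal constant |

For iid data, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) already gives $\varepsilon\le\mathbb E d+O(n^{-1/2})$. That remainder does not shrink with the defect. When $\mathbb E d=O(1/n)$, Theorem 5 gives $O(1/n)$.

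Data-dependent conformal levels have their own literature. Sarkar and Kuchibhotla (2023) use simultaneous confidence bands, and Gauthier, Bach and Jordan (2025) use e-values. Both change the prediction set and obtain guarantees of other types. Corollary 8 keeps the usual set and finds the sharp inflation of its marginal error.

The law of the cell masses is known. It appears in conformal form in Gazin, Blanchard and Roquain (2024) for finite $m$, and in Snell and Griffiths (2025) for $m=\infty$. The coupling in Corollary 3 is an instance of the fixed-marginal bounds of Makarov (1981) and Rüschendorf (1982).

Bounding a process at an arbitrary random time by a penalized supremum is an established method; see Barlow, Jacka and Yor (1986). The walk estimates use classical queueing results, stated in the appendix. Our contribution is the two-sided reduction of guarded calibration to this walk, and the optimal certificates derived from it.

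## 6 Conclusion

The law of the realized defect determines the worst-case calibration error of a data-dependent monotone map. With a single exchangeable test value, the mean of the defect does not control the error up to a constant factor. It does so for infinitely exchangeable input, and for sums over a finite exchangeable stream, with optimal constants $e/(e-1)$ and $c_*$.

These guarantees average over the calibration sample. They do not give calibration conditional on the past, and they do not cover the non-exchangeable economic series studied in the source.

## A The walk, bounded

Let $\Gamma_j$ be the sum of $j$ independent unit exponentials. We use three published facts.

- If $Z_j$ are the partial sums of integrable exchangeable variables, then $\mathbb E\max_{0\le j\le n}Z_j=\sum_{j=1}^n\mathbb E(Z_j)_+/j$ (Kac, 1954; Spitzer, 1956).
- If the steps are iid with mean $-\lambda<0$ and finite variance $\sigma^2$, then $\mathbb E\sup_{j\ge0}Z_j\le\sigma^2/(2\lambda)$ (Kingman, 1962).
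- For $c>1$, $\mathbb E\sup_{j\ge0}(j-c\Gamma_j)=1/(2(c-1))$. This is the Pollaczek–Khinchine mean for the M/D/1 queue (Asmussen, 2003).

*Proof of Lemma 4.* We first compare $S$ with an iid walk. For $h>0$, let $\Pi$ be an independent unit Poisson process and put $\tilde S_j=h\Pi(\Gamma_j/h)$. For $h=0$, put $\tilde S_j=\Gamma_j$. The steps $X$ of $\tilde S$ are scaled geometric or exponential, with mean $1$ and variance $1+h$. We claim that

$$
\mathbb E f(S_j)\le\mathbb E f(\tilde S_j),\qquad1\le j\le n, \tag{9}
$$

for every convex $f$ of at most linear growth.

Let $P_j=\Gamma_j/\Gamma_N$. It is independent of $\Gamma_N$, so $NP_j=\mathbb E[\Gamma_j\mid P_j]$. For $h=0$, the variable $S_j$ has the law of $NP_j$, and (9) is Jensen's inequality.

For $h>0$, it has the law of $h\operatorname{Bin}(m,P_j)$. At every integer, a convex function lies on or above the line through its values at $0$ and $1$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease a convex expectation. Making $m$ such replacements gives

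$$
\mathbb E f(S_j)\le\mathbb E\Psi(NP_j),\qquad\Psi(x)=\mathbb E f(h\Pi(x/h)).
$$

The function $\Psi$ is convex, because $\Psi''$ is $h^{-2}$ times an expected second difference of $f$. Jensen's inequality now gives (9).

Apply the Kac–Spitzer identity to both walks and use (9) term by term. This yields

$$
\mathbb E\max_{0\le j\le n}\{\pm(S_j-j)-\lambda j\}
\le\mathbb E\sup_{j\ge0}\{\pm(\tilde S_j-j)-\lambda j\}. \tag{10}
$$

*Part (a).* Apply Kingman's bound to (10).

*Part (b).* We use the exponential martingale with an overshoot correction, as in Ross (1974). For $\theta>0$ put $b=(e^{\theta h}-1)/h$, read as $b=\theta$ when $h=0$. While $b<1$, we have $\mathbb E e^{\theta X}=1/(1-b)$. The logarithm of this function is strictly convex, has slope $1<c$ at zero, and diverges as $b\uparrow1$. So a unique $\theta>0$ satisfies

$$
1-b=e^{-c\theta}.
$$

With $Z_j=\tilde S_j-cj$, the process $e^{\theta Z_j}$ is a martingale of mean one. By lack of memory, the overshoot at the first passage above $x\ge0$, given that the passage occurs, is stochastically at least $X$. Optional stopping gives

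$$
\Pr\{\sup\nolimits_jZ_j>x\}\le\frac{e^{-\theta x}}{\mathbb E e^{\theta X}}=(1-b)e^{-\theta x}.
$$

Integrate, and use (10) and $b\ge\theta$. With $z=1/\theta$, we obtain $\mu_{N,m}\le z-1$.

It remains to bound $z$. Let $g(w)=1/(1-e^{-c/w})$. The inequality $x/(e^x-1)\ge1-x/2$ gives $g(z)=1/b\ge z-h/2$. Also,

$$
g'(w)=\frac{c}{4w^2\sinh^2(c/(2w))}\le\frac1c.
$$

Thus $w-g(w)$ has derivative at least $1-1/c$, vanishes at $1/\theta_0$, and is at most $h/2$ at $z$. Hence

$$
z\le\frac1{\theta_0}+\frac{ch}{2(c-1)}=1+\mu+\big(\kappa+\tfrac12\big)h,
$$

which proves the first estimate.

For $m=1$, the walk makes one jump of size $N$ at a uniform position. Therefore

$$
\mu_{N,1}\le\frac1N\sum_{r\ge1}(N-cr)_+\le\frac N{2c}.
$$

*Part (c).* Fix $J$, and use the uniform sample that defines $S$.

Suppose $N\to\infty$ and $h\to0$. The first $J$ calibration order statistics, multiplied by $N$, converge jointly in law to $\Gamma_1,\dots,\Gamma_J$. The $j$th differs from $S_j$ by a variable of mean square at most $hj$. Fatou's lemma gives

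$$
\liminf\mu_{N,m}\ge\mathbb E\max_{0\le j\le J}(\Gamma_j-cj).
$$

As $J\to\infty$, the right side increases to $\mu$. To see this, take $h=0$ in part (b). The overshoot is then exactly exponential. The martingale is bounded before passage and tends to zero, so optional stopping is an equality. The supremum thus has mean $(1-\theta_0)/\theta_0$.

Now suppose $m\to\infty$ and $h\to\infty$. Let $R_{(i)}$ be the cell containing the $i$th smallest future point. The preceding convergence, with the two samples exchanged, shows that $(R_{(i)}/h)_{i\le J}$ converges in law to $(\Gamma_i)_{i\le J}$. In particular $R_{(J)}\le n$ with probability tending to one. Since $S_{R_{(i)}}\ge hi$, Fatou's lemma gives

$$
\liminf\mu_{N,m}/h\ge\mathbb E\max_{0\le i\le J}(i-c\Gamma_i).
$$

Let $J\to\infty$ and apply the Pollaczek–Khinchine mean. ∎
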